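# Bayesian Sequential Joint Detection and Estimation of a Rank-One Signal in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A rank-one Gaussian signal is to be detected in $d$-dimensional white Gaussian noise of known power, and its covariance matrix is to be estimated. The direction of the signal is uniformly distributed, and its strength has an arbitrary prior with compact support in $(0,\infty)$. For fixed positive bounds on both error probabilities and on the mean square error, we show that the minimal expected run-length, divided by $d$, converges as $d\to\infty$. The limit is identified through an optimal stopping problem that does not involve $d$.

Explicit results follow when the false-alarm probability vanishes. If the strength $\lambda$ is known and the miss probability is $\kappa_1$, the minimal expected run-length under the null hypothesis is asymptotically $(1-\kappa_1^{4/5})\,d/\lambda^2$ for real data and $(1-\kappa_1^{2/3})\,d/\lambda^2$ for complex data. It is attained by comparing the likelihood ratio with a straight line. If the strength is random, with prior mass of order $r^a$ within distance $r$ of its smallest value, tolerating a small miss probability $\kappa_1$ saves a fraction of order $\kappa_1^{\xi}$ of that run-length. The exponent $\xi$ solves an explicit quadratic equation.

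**Keywords:** Joint detection and estimation; Optimal stopping; Phase transition; Spiked covariance model.

**Subject Classifications:** 62L10; 62L12; 62L15; 60B20.

## 1. Introduction

A receiver with many antennas that monitors a frequency band has two tasks. It must find out whether a transmitter is active and, if so, learn the direction and the power of the signal. Problems in which a decision and an estimate are required together go back to Middleton and Esposito (1968). Their combination with the sequential methods of Wald (1947) was applied to spectrum sensing by Yılmaz et al. (2014).

Reinhard et al. (2018) minimize the expected run-length under bounds on the error probabilities and on the mean square errors (MSEs). They reduce this task to optimal stopping and compute the cost coefficients from a linear program on a grid over the sufficient statistic. In closing, they name high-dimensional and hierarchical models as cases that such a grid may not handle. Later work covers several hypotheses (Reinhard et al., 2020) and gives an inexpensive stopping rule whose optimality refers to a fixed model and vanishing tolerances (Reinhard et al., 2021). A survey is given by Reinhard and Zoubir (2026). These results do not determine the run-length when the number of unknowns is comparable to the number of samples.

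The basic model for that regime is the spiked covariance model, a multichannel relative of the shift-in-variance example of Reinhard et al. (2018). Its fixed-sample theory is well developed. A signal of strength $\lambda$ produces an outlying eigenvalue and an informative eigenvector once the sample size exceeds the threshold $d/\lambda^2$ (Baik et al., 2005; Baik and Silverstein, 2006; Paul, 2007). Below the threshold, Onatski et al. (2013) found the limit law of the likelihood ratio and showed that the hypotheses are contiguous. Sequential work includes functional limit theorems for spectral statistics (Dörnemann and Dette, 2021) and change detection (Xie et al., 2020; Bao et al., 2026). To our knowledge, the minimal run-length under fixed detection and estimation constraints has not been determined.

This work determines it to first order as $d\to\infty$, for known noise power, a uniform direction and any compactly supported prior on a positive strength. There are three main results.

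1. For all positive constraints, the optimum over all policies is asymptotically $d$ times the value of a dimension-free problem. Policies that use only the sample eigenvalues and the leading eigenvector attain it (Theorems 4.1 and 5.1).
2. For a known strength and vanishing false-alarm probability, the optimal run-length under the null hypothesis has a closed form. If the MSE bound is not too loose, one explicit policy attains this value and comes within an explicit small gap of the optimum under the alternative (Theorem 6.1). In the same setting, Wald's constant threshold saves no more samples under the null hypothesis than a coin toss (Remark 6.1).
3. For a random strength whose prior follows a power law at its lower edge, and again for vanishing false-alarm probability, the saving from a small miss probability is found up to constant factors (Theorem 6.2). It is of strictly larger order than for any sample size chosen independently of the data.

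Section 2 states the problem, and Section 3 describes the posterior risk and the likelihood ratio. Sections 4 and 5 treat the unconstrained and the constrained problem. The explicit solutions are given in Section 6 and are followed by a discussion and numerical values. Longer proofs are deferred to the appendices.

## 2. Problem Statement

Let $X_1,X_2,\dots$ be random vectors in $\mathbb R^d$ or $\mathbb C^d$. Put $b=1$ in the real case and $b=2$ in the complex case. The hypotheses are

$$
\begin{aligned}
\mathrm H_0:&\quad X_n\sim\mathcal N(0,I),\\
\mathrm H_1:&\quad X_n\mid\Theta\sim\mathcal N(0,I+\Theta),\qquad \Theta=\Lambda UU^*.
\end{aligned}
$$

Informally, the question is: *how many samples per dimension are needed to detect the signal and to estimate $\Theta$ with prescribed accuracy?*

### 2.1. Assumptions and Notation

All results are stated under the following conditions.

1. Given the hypothesis and $\Theta$, the observations are independent. Complex Gaussian vectors are circularly symmetric.
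2. The direction $U$ is uniform on the unit sphere and independent of the strength $\Lambda$.
3. The law $\nu$ of $\Lambda$ does not depend on $d$. Its support has minimum $\lambda_0>0$ and maximum $\lambda_1<\infty$.
4. The prior probabilities $p_0,p_1$ of the hypotheses do not depend on $d$. Either may be zero.

We write $P_i,\mathbf E_i$ under $\mathrm H_i$, and $P^\lambda,\mathbf E^\lambda$ under $\mathrm H_1$ given $\Lambda=\lambda$. The $\sigma$-algebra $\mathcal F_n$ is generated by $X_1,\dots,X_n$ and an independent randomization variable. The matrix

$$S_n=\frac1d\sum_{j\le n}X_jX_j^*$$

has eigenvalues $\ell_1\ge\dots\ge\ell_d$ and orthonormal eigenvectors $v_1,\dots,v_d$. Matrix norms are Frobenius norms. The relation $f\asymp g$ means that $f/g$ is bounded away from zero and infinity.

*Time $t$* means sample size $\lfloor td\rfloor$. Define

$$
t_\lambda=\lambda^{-2},\qquad T=t_{\lambda_0},\qquad 
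q_\lambda(t)=\frac{(\lambda^2t-1)_+}{\lambda^2t+\lambda},\qquad 
m_\lambda(t)=\lambda^2\bigl(1-q_\lambda(t)^2\bigr).
$$

The function $m_\lambda$ equals $\lambda^2$ up to $t_\lambda$ and then decreases to zero.

Two known facts are used. In both, $n/d\to t\in(0,\infty)$ and convergence is in probability.

**(F1)** (Bai and Silverstein, 2010.) Under $P_0$, the empirical law of the $\ell_i$ converges to the Marchenko–Pastur law $\mathrm{MP}_t$, and $\ell_1$ converges to its upper edge $(1+\sqrt t)^2$. For $0<w<1/(1+\sqrt t)$,

$$\int\Bigl(\frac1w+\frac t{1-w}-x\Bigr)^{-1}\mathrm{MP}_t(\mathrm dx)=w.$$

**(F2)** (Baik and Silverstein, 2006; Paul, 2007; Benaych-Georges and Nadakuditi, 2012, Theorems 2.8–2.10.) Under $P^\lambda$,

$$
\ell_1\to(1+\sqrt t)^2+\frac{(\lambda\sqrt t-1)_+^2}{\lambda},\qquad 
\ell_2\to(1+\sqrt t)^2,\qquad |v_1^*U|^2\to q_\lambda(t).
$$

### 2.2. Formal Problem Definition

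A policy consists of a stopping time $\tau$, almost surely finite under both hypotheses, together with an $\mathcal F_\tau$-measurable decision $\delta\in\{0,1\}$ and estimate $\hat\Theta$. Following Reinhard et al. (2018), it is assessed by $\mathbf E[\tau]=p_0\mathbf E_0[\tau]+p_1\mathbf E_1[\tau]$ and by

$$
\alpha_0=P_0(\delta=1),\qquad \alpha_1=P_1(\delta=0),\qquad 
\beta=\mathbf E_1\bigl[\mathbf 1_{\{\delta=1\}}\|\hat\Theta-\Theta\|^2\bigr].
$$

Projecting $\hat\Theta$ onto the ball of radius $\lambda_1$ cannot increase the error, so we assume $\|\hat\Theta\|\le\lambda_1$.

**Problem 1.** For $C=(C_0,C_1,C_2)\in[0,\infty)^3$, find

$$\rho_d(C)=\inf\bigl\{\mathbf E[\tau]/d+C_0\alpha_0+C_1\alpha_1+C_2\beta\bigr\}.$$

**Problem 2.** For $\kappa=(\kappa_0,\kappa_1,\kappa_2)\in(0,\infty)^3$, find

$$N_d(\kappa)=\inf\bigl\{\mathbf E[\tau]:\ \alpha_0\le\kappa_0,\ \alpha_1\le\kappa_1,\ \beta\le\kappa_2\bigr\}.$$

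A policy is called *spectral* if $\hat\Theta$ is a scalar multiple of $v_1v_1^*$, and if this scalar, $\tau$ and $\delta$ depend on the data only through the eigenvalues of $S_1,S_2,\dots$. By rotation invariance, a spectral policy has the same errors and the same run-length distribution for every fixed direction $U=u$.

## 3. Properties of the Posterior Risk and the Likelihood Ratio

Put $\theta=\lambda/(1+\lambda)$ and $\varphi(y)=(1+\lambda)^{-b/2}e^{b\theta y/2}$. The likelihood ratio of $P^\lambda$ to $P_0$ on $\mathcal F_n$ is

$$L^d_n(\lambda)=\int\prod_{j\le n}\varphi(|u^*X_j|^2)\,\mathrm du,$$

where $\mathrm du$ is the uniform law on the sphere. It depends only on $n$ and the eigenvalues of $S_n$. Under $P^\lambda$, the posterior density of $U$ is proportional to

$$\exp\Bigl(\frac{b\theta d}{2}\sum_i\ell_i|v_i^*u|^2\Bigr).\tag{3.1}$$

The matrix $M_n(\lambda)=\mathbf E^\lambda[UU^*\mid\mathcal F_n]$ is therefore diagonal in the basis $(v_i)$. The smallest posterior MSE under $P^\lambda$ is $V_n(\lambda)=\lambda^2(1-\|M_n(\lambda)\|^2)$.

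**Lemma 3.1.** *For all $\lambda>0$ and $t\ge0$, $V_{\lfloor td\rfloor}(\lambda)\to m_\lambda(t)$ in $P^\lambda$-probability.*

The proof is in Appendix A. Limits of the expected risk in such models are known (Miolane, 2017). Convergence in probability is needed here, since a stopping rule could exploit any fluctuation of the posterior risk.

To describe the likelihood ratio, let $W_1,W_2,\dots$ be independent standard Brownian motions. For $t<t_\lambda$, define

$$
Z_t(\lambda)=\sum_{k\ge1}\sqrt{\frac b{2k}}\,\lambda^kW_k(t^k),\qquad 
s(x)=-\frac b2\log(1-x),\qquad 
L_t(\lambda)=e^{Z_t(\lambda)-s(\lambda^2t)/2}.
$$

Set $L_t(\lambda)=0$ for $t\ge t_\lambda$. The Gaussian field $Z$ has independent increments in $t$, and

$$\operatorname{Cov}\bigl(Z_t(\lambda),Z_t(\lambda')\bigr)=s(\lambda\lambda't).$$

Each $L(\lambda)$ is a martingale on $[0,t_\lambda)$. Because $s(1-)=\infty$, it tends to zero at $t_\lambda$, so it is a continuous supermartingale on $[0,\infty)$. Stopping times in this limit model refer to the filtration of the processes $t\mapsto W_k(t^k)$, enlarged by an independent randomization variable.

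**Lemma 3.2.** *Fix $0\le t'<t''$ and finitely many strengths $\lambda$ with $t''<t_\lambda$. Let $A_d\in\mathcal F_{\lfloor t'd\rfloor}$ satisfy $\liminf P_0(A_d)>0$. Under $P_0(\cdot\mid A_d)$, jointly for these strengths,*

$$
\Bigl(\frac{L^d_{\lfloor td\rfloor}(\lambda)}{L^d_{\lfloor t'd\rfloor}(\lambda)}\Bigr)_{t'\le t\le t''}
\ \Longrightarrow\ 
\Bigl(\frac{L_t(\lambda)}{L_{t'}(\lambda)}\Bigr)_{t'\le t\le t''}
$$

*in the Skorokhod topology.*

The proof is in Appendix B. For real data, one sample size and no conditioning, this limit is due to Onatski et al. (2013, Theorem 7). The conditioning shows that no feature of the past data, including the eigenvectors, helps to predict the future increments. A statement of this kind is needed because weak convergence alone does not imply convergence of optimal stopping values (see Coquet and Toldo, 2007).

## 4. Reduction to a Dimension-Free Optimal Stopping Problem

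After time $t_\lambda$, a signal of strength $\lambda$ is visible in the largest eigenvalue. The best cost that can then be achieved is

$$K(\lambda)=\inf_{t\ge t_\lambda}\bigl[p_1t+\min\{C_1,\,C_2m_\lambda(t)\}\bigr].$$

Before $t_\lambda$, decision $i$ costs $c_i(\lambda)$ under $P^\lambda$, where $c_0(\lambda)=C_1$ and $c_1(\lambda)=C_2\lambda^2$. Measured relative to $K$, the cost of taking decision $i$ at time $t$ is

$$
D_i(t)=iC_0+\int_{\{\lambda:\,t<t_\lambda\}}\bigl(p_1t+c_i(\lambda)-K(\lambda)\bigr)L_t(\lambda)\,\nu(\mathrm d\lambda),\qquad i=0,1.
\tag{4.1}
$$

Put $g(t)=p_0t+\min\{D_0(t),D_1(t)\}$.

**Theorem 4.1.** *For every $C\in[0,\infty)^3$,*

$$
\lim_{d\to\infty}\rho_d(C)=\rho(C):=\int K\,\mathrm d\nu+\inf_{\sigma\le T}\mathbf E[g(\sigma)],
\tag{4.2}
$$

*where $\sigma$ ranges over the stopping times of the limit model. The limit is the same if only spectral policies are admitted.*

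The proof is in Appendix C. If $\nu$ consists of $k$ atoms, the state of (4.2) is the time and $k$ likelihood ratios. By comparison, $S_n$ has of order $d^2$ entries.

## 5. Optimal Coefficients and the Minimal Run-Length

As in Reinhard et al. (2018), the coefficients $C$ are now treated as Lagrange multipliers.

**Theorem 5.1.** *For every $\kappa\in(0,\infty)^3$,*

$$
\lim_{d\to\infty}\frac{N_d(\kappa)}d=N(\kappa):=\max_{C\ge0}\{\rho(C)-C\cdot\kappa\}.
$$

*The limit is the same if only spectral policies are admitted. In particular, it is unchanged if the constraints must hold for every fixed direction and the run-length is evaluated at the worst direction.*

*Proof.* The argument applies to either class of policies. Both classes are closed under randomization, so $N_d$ is convex and nonincreasing.

Consider the policy that stops at a fixed time $t>T$, tests $\ell_1$ for an outlier, estimates $\lambda$ from $\ell_1$, and reports $\hat\lambda q_{\hat\lambda}(t)v_1v_1^*$. By (F1) and (F2), its errors tend to $(0,0,\int m_\lambda(t)\,\mathrm d\nu)$. Taking $t$ large shows that $N_d(\kappa/2)=O(d)$.

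For large $d$, the function $N_d/d$ thus has a subgradient $-C^d$ at $\kappa$, where $C^d\ge0$ and $C^d\cdot\kappa/2\le N_d(\kappa/2)/d$. The subgradient inequality and weak duality give

$$N_d(\kappa)/d=\rho_d(C^d)-C^d\cdot\kappa=\max_{C\ge0}\{\rho_d(C)-C\cdot\kappa\}.$$

The errors of all policies are uniformly bounded, so the functions $\rho_d$ have a common Lipschitz constant. The convergence in Theorem 4.1 is therefore locally uniform. Since the $C^d$ are bounded, the maxima converge.

For the last statement, a worst case is at least as large as an average, and the two agree for spectral policies. ∎

The remaining results concern small false-alarm probabilities. Let

$$N^0(\kappa_1,\kappa_2)=\lim_{\kappa_0\downarrow0}N(\kappa).$$

A sequence of policies, indexed by $d$, is called *asymptotically feasible* if $\alpha_0\to0$, $\limsup\alpha_1\le\kappa_1$ and $\limsup\beta\le\kappa_2$.

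With $y_t=1-t/T$ and $\bar L_t=\int L_t(\lambda)\,\nu(\mathrm d\lambda)$, define the *saving*

$$G(\kappa_1)=\sup\bigl\{\mathbf E[y_\sigma]:\ \sigma\le T,\ \mathbf E[\bar L_\sigma]\le\kappa_1\bigr\}.$$

Here $\mathbf E[\bar L_\sigma]$ is the miss probability incurred by accepting $\mathrm H_0$ at time $\sigma$ unless an outlier has appeared. The estimation part is described by

$$
\bar K_c(\lambda)=\min_{t\ge t_\lambda}\,[t+c\,m_\lambda(t)],\qquad 
N_{\rm est}(\kappa_2)=\max_{c\ge0}\Bigl\{\int\bar K_c\,\mathrm d\nu-c\kappa_2\Bigr\}.
$$

The maximum exists because $\bar K_c=O(\sqrt c)$ as $c\to\infty$, uniformly on $[\lambda_0,\lambda_1]$.

**Lemma 5.1.** *Let $\kappa_1,\kappa_2>0$ and $c\ge0$. Every asymptotically feasible sequence satisfies*

$$
\liminf\frac{\mathbf E_0[\tau]}d\ge T\bigl(1-G(\kappa_1)\bigr),\qquad
\liminf\frac{\mathbf E_1[\tau]}d\ge\int\bar K_c\,\mathrm d\nu-c\kappa_2-\kappa_1\max_{[\lambda_0,\lambda_1]}\bar K_c .
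$$

*Proof.* By randomization, $G$ is concave and nondecreasing. Let $c'\ge0$ be a supergradient at $\kappa_1$. Then $\mathbf E[y_\sigma-c'\bar L_\sigma]\le G(\kappa_1)-c'\kappa_1$ for all $\sigma\le T$.

Apply Theorem 4.1 with $p_0=1$ and $C=(T,Tc',0)$. Then $K=0$, $D_0=Tc'\bar L$ and $D_1=T$. Decision 1 is never better than waiting until $T$, where $\bar L_T=0$. Hence $\rho(C)\ge T(1-G(\kappa_1)+c'\kappa_1)$, which gives the first bound.

Next take $p_1=1$, $C_2=c$ and $C_1=\max\bar K_c$. Then $K=\bar K_c$ and $D_0\ge0$. Since $K(\lambda)\le t_\lambda+c\lambda^2$,

$$g(t)\ge-\int\Bigl(\sup_{t'<t_\lambda}(t_\lambda-t')L_{t'}(\lambda)-C_0\Bigr)_+\nu(\mathrm d\lambda).$$

The supremum has the law of $t_\lambda\exp\sup_r\bigl(W_r-(\tfrac12+\tfrac2b)r\bigr)$ for a Brownian motion $W$. This is a Pareto law of index $1+4/b$, so its mean is finite. The expectation of the right-hand side therefore tends to zero as $C_0\to\infty$. Because $\alpha_0\to0$, the coefficient $C_0$ may be taken arbitrarily large, and the second bound follows. ∎

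**Theorem 5.2.** *For all $\kappa_1,\kappa_2>0$,*

$$
N^0(\kappa_1,\kappa_2)=p_0T\bigl(1-G(\kappa_1)\bigr)+p_1N_{\rm est}(\kappa_2)-e,\qquad 0\le e\le p_1k\kappa_1,
$$

*where $k$ depends only on $\nu$ and $\kappa_2$.*

*Proof.* For every $C$ we have $\int K\,\mathrm d\nu-C_2\kappa_2\le p_1N_{\rm est}(\kappa_2)$. Moreover, $D_0\le C_1\bar L$ because $K(\lambda)\ge p_1t_\lambda$. Inserting any $\sigma$ with $\mathbf E[\bar L_\sigma]\le\kappa_1$ into (4.2) gives

$$\rho(C)-C\cdot\kappa\le p_0\mathbf E[\sigma]+p_1N_{\rm est}(\kappa_2).$$

Thus $e\ge0$. Conversely, a diagonal argument gives an asymptotically feasible sequence with $\mathbf E[\tau]/d\to N^0$. Apply Lemma 5.1 to it, with the maximizer $c$ from the definition of $N_{\rm est}$, and put $k=\max\bar K_c$. ∎

## 6. Explicit Solutions

### 6.1. Known Signal Strength

Let $\nu$ be the point mass at $\lambda$, and let $n_\star=d/\lambda^2$. The following exponents appear.

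| | $\xi$ | $\xi'$ |
|---|---|---|
| real data | $4/5$ | $(5+\sqrt{41})/10$ |
| complex data | $2/3$ | $(3+\sqrt{17})/6$ |

**Theorem 6.1.** *Let the strength be known and let $0<\kappa_1<1$. Then*

$$G(\kappa_1)=\kappa_1^{\xi}.$$

*Suppose further that $0<\kappa_2\le\frac34\lambda^2(1-\kappa_1)$, and put*

$$q=\sqrt{1-\frac{\kappa_2}{\lambda^2(1-\kappa_1)}},\qquad x=\frac{1+\lambda q}{1-q}.$$

*Then every asymptotically feasible sequence satisfies*

$$
\liminf\frac{\mathbf E_0[\tau]}{n_\star}\ge1-\kappa_1^\xi,\qquad 
\liminf\frac{\mathbf E_1[\tau]}{n_\star}\ge(1-\kappa_1)x.
\tag{6.1}
$$

*If $\varepsilon=\varepsilon_d>0$ tends to zero sufficiently slowly, the following policy is asymptotically feasible.*

1. *Stop and accept $\mathrm H_0$ at the first $n<n_\star$ with $L_n^d(\lambda)\le\kappa_1^{1-\xi}\,(1-n/n_\star)$.*
2. *If there is no such $n$, inspect $\ell_1$ at $n=\lfloor(1+\varepsilon)n_\star\rfloor$. Stop and accept $\mathrm H_0$ if it lies below the midpoint of its limits in (F1) and (F2).*
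3. *Otherwise stop at $n=\lfloor xn_\star\rfloor$, accept $\mathrm H_1$, and report $\hat\Theta=\lambda q\,v_1v_1^*$.*

*For this policy,*

$$
\frac{\mathbf E_0[\tau]}{n_\star}\to1-\kappa_1^\xi,\qquad 
\frac{\mathbf E_1[\tau]}{n_\star}\to(1-\kappa_1)x+\kappa_1-\kappa_1^{\xi'}.
\tag{6.2}
$$

The proof is in Appendix D. The policy is asymptotically optimal under $\mathrm H_0$. Under $\mathrm H_1$, the gap $\kappa_1-\kappa_1^{\xi'}$ is below $0.05$ for real data and below $0.07$ for complex data, for all $\kappa_1$.

**Remark 6.1.** Replace the line in step 1 by Wald's constant threshold $\kappa_1$. The limiting miss probability is still $\kappa_1$. The saving under $\mathrm H_0$ drops to $\kappa_1^{(\sqrt{17}-1)/2}$ for real data and to $\kappa_1$ for complex data (Appendix D). A saving of $\kappa_1$ is also obtained by accepting $\mathrm H_0$ with probability $\kappa_1$ before taking any sample.

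### 6.2. Random Signal Strength

For a random strength, the order of the saving is determined by the prior near its lower edge.

**Theorem 6.2.** *Suppose that $\nu([\lambda_0,\lambda_0+r])\asymp r^a$ as $r\downarrow0$, for some $a\ge0$. Let $\xi$ be the smallest positive solution of*

$$b\,\xi=4(1-\xi)(1-a\xi).\tag{6.3}$$

*Then $G(\kappa_1)\asymp\kappa_1^\xi$ as $\kappa_1\downarrow0$. Consequently, for $p_0>0$ and fixed $\kappa_2>0$,*

$$p_0T+p_1N_{\rm est}(\kappa_2)-N^0(\kappa_1,\kappa_2)\asymp\kappa_1^{\xi}.$$

*The order of $G$ is attained by stopping when $L_t(\lambda_0)\le A\,y_t^{1-a}$, with a suitable $A\asymp\kappa_1^{1-\xi}$.*

The proof is in Appendix E.

**Remark 6.2.** If $\sigma$ is independent of the data, then

$$\mathbf E[\bar L_\sigma]=\mathbf E[\nu\{\lambda:\sigma<t_\lambda\}]\asymp\mathbf E[y_\sigma^a;\,\sigma<T].$$

The saving is then $O(\kappa_1)$ for $a\le1$ and, by Jensen's inequality, $O(\kappa_1^{1/a})$ for $a>1$. The solution of (6.3) is strictly smaller than $\min\{1,1/a\}$, so sequential stopping improves the order for every $a$.

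## 7. Discussion

Below the threshold, the estimator $M_n(\lambda)$ does not reduce the limiting MSE. It nevertheless drives the detector: Appendix B shows that each increment of the log-likelihood ratio is governed by the correlation of $M_n(\lambda)$ with the new sample. The information per sample is proportional to $1/(1-\lambda^2t)$ and diverges at the threshold. This is why a constant threshold performs poorly. It spends the miss probability at late times, when certainty is only a few samples away.

The definition of $K(\lambda)$ allows a policy to accept $\mathrm H_0$ after it has seen an outlier, if estimating that signal would cost too much. This is the high-dimensional counterpart of the third stopping region that Reinhard et al. (2018) observed in their shift-in-variance example.

The results have several limits. They are first-order statements, and no rate of convergence in $d$ is proved. Unknown noise power and signals of higher rank are not covered. The lower bounds use the uniform prior on the direction, so structured directions may allow shorter run-lengths. Finally, for general priors and constraints, $N(\kappa)$ is characterized by (4.2) but is not given in closed form.

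## 8. Numerical Results

The values below are evaluations of the limiting formulas, not simulations.

**Table 1.** Saving under $\mathrm H_0$, in percent of $n_\star$, for a known strength and vanishing false-alarm probability.

| $\kappa_1$ | optimal, real | constant threshold, real | optimal, complex | constant threshold, complex |
|---|---|---|---|---|
| 0.01 | 2.5 | 0.08 | 4.6 | 1.0 |
| 0.05 | 9.1 | 0.9 | 13.6 | 5.0 |
| 0.10 | 15.8 | 2.7 | 21.5 | 10.0 |

As a joint example, take complex data, $\lambda=1/2$, $p_0=p_1=1/2$, $\kappa_1=0.05$ and $\kappa_2=0.0855$. Then $q=0.8$ and $x=7$. Theorem 6.1 shows that every asymptotically feasible sequence needs more than $15.02\,d$ samples on average for large $d$, and that the explicit policy uses fewer than $15.08\,d$. By Lemma 3.1, a fixed sample size must be at least $(28-o(1))\,d$.

For a strength that is uniform on an interval, $a=1$. Equation (6.3) then gives $\xi=(9-\sqrt{17})/8\approx0.61$ for real data and $\xi=1/2$ for complex data. Data-independent sample sizes have exponent $1$.

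## 9. Conclusions

The constrained problem of Reinhard et al. (2018) was studied for a rank-one signal with uniform direction in high-dimensional white noise of known power. Its optimal run-length per dimension converges to the value of a dimension-free problem and is attained by spectral policies. For vanishing false-alarm probability, the saving from early stopping was found exactly for a known strength, and up to constant factors for priors with a power-law lower edge.

## Appendix A. Proof of Lemma 3.1

Let $t>t_\lambda$. The diagonal entries $M_{ii}=\mathbf E^\lambda[|v_i^*U|^2\mid\mathcal F_n]$ of $M_n(\lambda)$ sum to one. By (F2) and bounded convergence, $M_{11}\to q_\lambda(t)$ in $L^1$.

Fix $i\ge2$, and condition on the data and on $r=|v_1^*U|^2+|v_i^*U|^2$. By (3.1), the fraction $f=|v_i^*U|^2/r$ has the Beta$(b/2,b/2)$ law tilted by $e^{-zf}$, where $z=b\theta dr(\ell_1-\ell_i)/2$. The mean $\eta(z)$ of this tilted law decreases to zero as $z\to\infty$. Distinguishing $r\le\epsilon$ from $r>\epsilon$ gives

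$$\max_{i\ge2}M_{ii}\le\epsilon+\eta\bigl(\epsilon\, b\theta d(\ell_1-\ell_2)/2\bigr).$$

By (F2), the gap $\ell_1-\ell_2$ has a positive limit. Hence $\sum_{i\ge2}M_{ii}^2\le\max_{i\ge2}M_{ii}\to0$, and $\|M_n\|^2\to q_\lambda(t)^2$.

Now let $t\le t_\lambda$. Since $\|M_n\|^2$ is a bounded $P^\lambda$-submartingale, $\limsup\mathbf E^\lambda\|M_{\lfloor td\rfloor}\|^2\le q_\lambda(t')^2$ for every $t'>t_\lambda$. Letting $t'\downarrow t_\lambda$ completes the proof. ∎

## Appendix B. Proof of Lemma 3.2

The representation of the posterior by Gaussian variables is standard for spherical integrals (see Guionnet and Maïda, 2005). Obtaining Gaussian fluctuations of a log-partition function from its martingale bracket follows an idea of Comets and Neveu (1995).

**Lemma B.1.** *Let $w_1,\dots,w_d\in(0,\bar w]$ sum to $d$, with $\bar w$ fixed. Let $U$ have density proportional to $\exp(-\frac{bd}2\sum_i|u_i|^2/w_i)$ on the unit sphere. Let $\tilde U$ have independent $\mathcal N(0,w_i/d)$ coordinates. For each fixed integer $k\ge1$, uniformly in $(w_i)$ and in the vector $x$,*

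$$\mathbf E|x^*U|^{2k}=(1+o(1))\,\mathbf E|x^*\tilde U|^{2k}.$$

*Proof.* Both laws are invariant under multiplication of single coordinates by scalars of modulus one. The two moments are therefore the same nonnegative linear combination of the moments of $\prod_i|U_i|^{2k_i}$ and $\prod_i|\tilde U_i|^{2k_i}$, respectively, where $\sum k_i=k$. It suffices to compare these.

The law of $U$ is that of $\tilde U$ given $\|\tilde U\|=1$. Hence

$$\mathbf E\prod_i|U_i|^{2k_i}=\frac{f_{\mathbf k}(0)}{f_{\mathbf 0}(0)}\;\mathbf E\prod_i|\tilde U_i|^{2k_i},$$

where $f_{\mathbf k}$ is the density of $\sqrt d(\|\tilde U\|^2-1)$ under the law reweighted by $\prod_i|\tilde U_i|^{2k_i}$. Under that law the $|\tilde U_i|^2$ are independent gamma variables, so $f_{\mathbf k}$ has characteristic function

$$\psi(\zeta)=e^{-\mathrm i\zeta\sqrt d}\prod_j\Bigl(1-\frac{2\mathrm iw_j\zeta}{b\sqrt d}\Bigr)^{-b/2-k_j}.$$

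Let $v=2\sum_jw_j^2/(bd)\in[2/b,2\bar w/b]$. For bounded $\zeta$, $\psi(\zeta)=e^{-v\zeta^2/2}+o(1)$ uniformly. At least $d/(2\bar w)$ of the $w_j$ are at least $1/2$. For large $d$, this gives

$$|\psi(\zeta)|\le\Bigl(1+\frac{\zeta^2}{b^2d}\Bigr)^{-bd/(8\bar w)}\le\Bigl(1+\frac{\zeta^2}{8b\bar w}\Bigr)^{-1}.$$

Fourier inversion yields $f_{\mathbf k}(0)=(2\pi v)^{-1/2}+o(1)$ uniformly, and the same holds for $f_{\mathbf 0}(0)$. ∎

**Step 1: the posterior evaluated on noise.** All statements are under $P_0$. Let $z_n>\theta\ell_1$ solve $\sum_i(z_n-\theta\ell_i)^{-1}=d$, and put $w_i=(z_n-\theta\ell_i)^{-1}$. In the basis $(v_i)$, the density (3.1) has the form required in Lemma B.1.

For $0<t<t_\lambda$, (F1) with $w=\theta$ and a direct calculation give

$$
\int\frac{\mathrm{MP}_t(\mathrm dx)}{1+\lambda t-\theta x}=1,\qquad 
1+\lambda t-\theta(1+\sqrt t)^2=\frac{(1-\lambda\sqrt t)^2}{1+\lambda}>0.
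\tag{B.1}
$$

Hence $z_{\lfloor td\rfloor}\to1+\lambda t$. Both $z_n$ and $\ell_1$ are nondecreasing in $n$, and $z_0=1$. Applying their limits on a fine finite grid of times therefore gives a constant $\bar w$ with the following property. With probability tending to one, $w_i\le\bar w$ for all $i$, all $n\le t''d$ and all strengths considered. We stop all processes at the first $n$ at which this bound fails, which does not affect weak limits.

Write $\langle\cdot\rangle$ for the average over independent draws $U,U'$ from (3.1), and let $R=|U^*U'|^2$. Lemma B.1 gives, uniformly before the stopping,

$$M_{ii}=(1+o(1))\,w_i/d,\qquad \langle R^k\rangle=O(d^{-k})\quad\text{for each fixed }k.\tag{B.2}$$

For a second strength $\lambda'$, with $\theta'=\lambda'/(1+\lambda')$,

$$\theta(1+\lambda't-\theta'x)-\theta'(1+\lambda t-\theta x)=(\theta-\theta')(1-\lambda\lambda't).$$

Divide by the product of the two brackets on the left, integrate, and use (B.1). Together with (B.2), this yields for $n=\lfloor td\rfloor$

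$$
d\operatorname{tr}\bigl(M_n(\lambda)M_n(\lambda')\bigr)\to
\int\frac{\mathrm{MP}_t(\mathrm dx)}{(1+\lambda t-\theta x)(1+\lambda't-\theta'x)}=\frac1{1-\lambda\lambda't}.
\tag{B.3}
$$

For $\lambda'=\lambda$, the value of the integral follows by continuity. The left-hand side is bounded before the stopping.

**Step 2: one increment.** With $X=X_{n+1}$, put

$$\Delta_n=L^d_{n+1}(\lambda)/L^d_n(\lambda)-1=\langle\varphi(|U^*X|^2)\rangle-1.$$

For a unit vector $u$, the variable $Y=|u^*X|^2$ has a gamma law with mean $1$ and variance $2/b$. Let $h_k$ be its orthonormal Laguerre polynomials, with $h_1(y)=\sqrt{b/2}\,(y-1)$. They satisfy the classical identity

$$\mathbf E_0\bigl[h_k(|u^*X|^2)\,h_l(|u'^*X|^2)\bigr]=\mathbf 1_{\{k=l\}}|u^*u'|^{2k}.$$

The function $\varphi$ is the density of the law of $(1+\lambda)Y$ with respect to that of $Y$. It need not be square integrable, so we truncate it. Let $\bar\varphi(y)=\varphi(y)\mathbf 1_{\{y\le c\log d\}}=\sum_ka_kh_k(y)$, where

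$$a_k=\mathbf E\bigl[h_k((1+\lambda)Y);\ (1+\lambda)Y\le c\log d\bigr].$$

For a large constant $c$, we have $a_0=1-O(d^{-2})$ and $a_1=\lambda\sqrt{b/2}+O(d^{-2})$. Each $a_k$ is bounded in $d$, and $\sum_ka_k^2\le\sup\bar\varphi\le d^c$. Therefore

$$
\Delta_n=Q_n+\Delta_n'+\Delta_n'',\qquad 
Q_n=\frac{b\lambda}2\bigl(X^*M_n(\lambda)X-1\bigr),\qquad 
\Delta_n'=\sum_{k\ge2}a_k\langle h_k(|U^*X|^2)\rangle,
$$

with $\mathbf E_0[|\Delta_n''|\mid\mathcal F_n]=O(d^{-2})$. Both $Q_n$ and $\Delta_n'$ are martingale differences. Fix an integer $k_0\ge c+2$. By (B.2) and $R\le1$,

$$
\mathbf E_0[\Delta_n'^2\mid\mathcal F_n]=\sum_{k\ge2}a_k^2\langle R^k\rangle
\le\langle R^2\rangle\sum_{2\le k<k_0}a_k^2+d^c\langle R^{k_0}\rangle=O(d^{-2}).
$$

**Step 3: summation.** The Gaussian quadratic forms $Q_n$ satisfy

$$
\mathbf E_0[Q_n(\lambda)Q_n(\lambda')\mid\mathcal F_n]=\frac{b\lambda\lambda'}2\operatorname{tr}\bigl(M_n(\lambda)M_n(\lambda')\bigr),\qquad 
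\mathbf E_0[Q_n^4\mid\mathcal F_n]=O(d^{-2}).
$$

By (B.3) and bounded convergence, the covariances summed from time $t'$ to time $t$ tend in probability to $s(\lambda\lambda't)-s(\lambda\lambda't')$. The summed fourth moments tend to zero. Under these two conditions, the martingale functional central limit theorem (Helland, 1982) shows that the partial sums of $Q_n$ converge jointly to $Z_t(\lambda)-Z_{t'}(\lambda)$.

By Step 2 and Doob's inequality, the partial sums of $\Delta_n'$ and $\Delta_n''$ tend to zero uniformly, and so do the sums of their squares. The fourth-moment bound then gives $\max_n|\Delta_n|\to0$ and $\sum\Delta_n^2\to s(\lambda^2t)-s(\lambda^2t')$, uniformly in $t$. Since $\log(1+\Delta)=\Delta-\Delta^2/2+O(|\Delta|^3)$, the claimed limit follows.

Conditioning on $A_d$ changes no conditional moment after time $t'$ and preserves convergence in probability. The argument therefore also applies under $P_0(\cdot\mid A_d)$. ∎

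## Appendix C. Proof of Theorem 4.1

Fix $h=T/J$ for an integer $J$, and call the multiples of $h$ *grid times*. Define $D_i^d$ and $g^d$ by substituting $L^d_{\lfloor td\rfloor}(\lambda)$ for $L_t(\lambda)$ in (4.1). Let $u_h^d$ and $u_h$ be the minima of $\mathbf E_0[g^d(\sigma)]$ and $\mathbf E[g(\sigma)]$ over grid-valued stopping times $\sigma\le T$.

**Step 1: $u_h^d\to u_h$.** The likelihood ratios in Lemma 3.2 are nonnegative with mean one, and so are their limits. They are therefore uniformly integrable.

Let $[\lambda]$ be $\lambda$ rounded down to $\lambda_0+\eta\mathbb Z$. Replace $L^d(\lambda)$ by $L^d([\lambda])$ in $g^d(t)$. The resulting change in $L^1$ is at most a constant times

$$\int_{\{t<t_\lambda\}}\mathbf E_0\bigl|L^d_{\lfloor td\rfloor}(\lambda)-L^d_{\lfloor td\rfloor}([\lambda])\bigr|\,\nu(\mathrm d\lambda).$$

The integrand is at most $2$. By Lemma 3.2, the integral converges to its analogue for $L$, which tends to zero with $\eta$. We may thus assume that the cost at time $jh$ is a Lipschitz function $g_j$ of the finite vector $x_j^d$ of likelihood ratios at those rounded strengths for which $jh<t_\lambda$.

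We have $x^d_{j+1}=x^d_j\odot R_j^d$, a coordinatewise product in which coordinates that reach their threshold are dropped. Let $R_j$ be the corresponding vector of ratios in the limit model. It is independent of the past. The value functions of the limit problem are

$$f_J=g_J,\qquad f_j(x)=\min\{g_j(x),\,\mathbf E f_{j+1}(x\odot R_j)\},$$

and they are Lipschitz. For every Lipschitz function $f$,

$$\mathbf E_0[f(R_j^d)\mid\mathcal F_{\lfloor jhd\rfloor}]\to\mathbf E f(R_j)\quad\text{in }L^1.\tag{C.1}$$

For bounded $f$, this follows from Lemma 3.2, applied along subsequences to the events on which the difference exceeds $\epsilon$ or falls below $-\epsilon$. Uniform integrability removes the boundedness.

Consider the random function

$$x\mapsto\mathbf E_0[f_{j+1}(x\odot R^d_j)\mid\mathcal F_{\lfloor jhd\rfloor}]-\mathbf Ef_{j+1}(x\odot R_j).$$

It vanishes at $0$ and has a nonrandom Lipschitz constant, because the ratios have conditional mean one. By (C.1), its supremum over any compact set tends to zero in $L^1$. Since $x_j^d$ is uniformly integrable, its value at $x_j^d$ also tends to zero in $L^1$.

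Backward induction now shows that the optimal conditional cost at time $jh$ is $f_j(x_j^d)+o(1)$ in $L^1$. Taking $j=0$ gives $u_h^d\to u_h$. Relation (C.1) passes to smaller $\sigma$-algebras, so the same limit holds for stopping times that use only eigenvalues.

**Step 2: $u_h\to\inf_\sigma\mathbf E[g(\sigma)]$ as $h\to0$.** Round a stopping time $\sigma\le T$ up to a grid time $\sigma_h$. Then $L_{\sigma_h}(\lambda)\to L_\sigma(\lambda)$ almost surely, and $\mathbf EL_{\sigma_h}(\lambda)\le\mathbf EL_\sigma(\lambda)$ by optional stopping. The lemmas of Fatou and Scheffé give convergence in $L^1$. Integrating over $\nu$ yields $\mathbf Eg(\sigma_h)\to\mathbf Eg(\sigma)$.

**Step 3: change of measure.** For a grid-valued stopping time $\sigma$ and a decision $\delta$ known at $\sigma$, put

$$
\Psi_\lambda=\begin{cases}p_1\sigma+c_\delta(\lambda),&\sigma<t_\lambda,\\ K(\lambda),&\sigma\ge t_\lambda.\end{cases}
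$$

If $\sigma\le T$, changing from $P^\lambda$ to $P_0$ on each event $\{\sigma=t\}$ with $t<t_\lambda$ gives

$$
\mathbf E_0[p_0\sigma+C_0\delta]+\int\mathbf E^\lambda[\Psi_\lambda]\,\nu(\mathrm d\lambda)
=\int K\,\mathrm d\nu+\mathbf E_0\bigl[p_0\sigma+D^d_\delta(\sigma)\bigr].
\tag{C.2}
$$

The objective of Problem 1 is $\mathbf E_0[p_0\tau/d+C_0\delta]+\int\mathbf E^\lambda[\Gamma]\,\nu(\mathrm d\lambda)$, where

$$\Gamma=p_1\tau/d+C_1\mathbf 1_{\{\delta=0\}}+C_2\mathbf 1_{\{\delta=1\}}\|\hat\Theta-\Theta\|^2 .$$

**Step 4: lower bound.** Take any policy, and let $\sigma$ be the first grid time with $\lfloor\sigma d\rfloor\ge\tau$. Then $\tau/d\ge\sigma-h$. Under $P^\lambda$, the conditional MSE given the data at time $\sigma$ is at least $V_{\lfloor\sigma d\rfloor}(\lambda)$.

Choose $H>T$ with $p_1H\ge\sup K$. This is possible also for $p_1=0$, since then $K=0$. Treating the events $\{\sigma<t_\lambda\}$, $\{t_\lambda\le\sigma\le H\}$ and $\{\sigma>H\}$ separately gives

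$$
\mathbf E^\lambda[\Gamma]\ge\mathbf E^\lambda[\Psi_\lambda]-p_1h-C_2\sum_{jh\le H}\mathbf E^\lambda\bigl|V_{\lfloor jhd\rfloor}(\lambda)-m_\lambda(jh)\bigr|.
$$

The last sum does not depend on the policy, and its $\nu$-integral tends to zero by Lemma 3.1.

On $\{\sigma\ge T\}$, replace $(\sigma,\delta)$ by $(T,0)$. This leaves $\Psi_\lambda$ unchanged and does not increase $p_0\sigma+C_0\delta$. By (C.2) and Step 1,

$$\liminf_d\rho_d(C)\ge\int K\,\mathrm d\nu+u_h-h .$$

**Step 5: upper bound.** Let $\sigma\le T$ be optimal for $g^d$ among the eigenvalue-based grid stopping times, and let $\delta$ minimize $D^d_i(\sigma)$. Put

$$\eta=\frac12\min_{\lambda_0\le\lambda\le\lambda_1}\frac{(\lambda\sqrt{t_\lambda+h}-1)^2}{\lambda}>0 .$$

An *alarm* occurs at a grid time $t\in(0,T+h]$ if $\ell_1>(1+\sqrt t)^2+\eta$. Choose $H$ so large that, for every $\lambda\in[\lambda_0,\lambda_1]$, some $t\in[t_\lambda,H-3h]$ attains $K(\lambda)$ up to $h$. Define a spectral policy as follows.

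- If no alarm occurs up to and including time $\sigma+h$, stop at that time with decision $\delta$ and estimate $0$.
- Otherwise, at the first alarm time $t$, solve $\ell_1=(1+\sqrt t)^2+(\hat\lambda\sqrt t-1)^2/\hat\lambda$ for $\hat\lambda>t^{-1/2}$, and project $\hat\lambda$ onto $[\lambda_0,\lambda_1]$. Stop at a grid time $t'\in[t,H]$ that minimizes $p_1t'+\min\{C_1,C_2m_{\hat\lambda}(t')\}$. Accept $\mathrm H_1$ if and only if $C_2m_{\hat\lambda}(t')<C_1$, and report $\hat\lambda q_{\hat\lambda}(t')v_1v_1^*$.

Only finitely many times are involved, so (F1) and (F2) hold at all of them simultaneously. Under $P_0$, the probability of an alarm tends to zero.

Under $P^\lambda$, with probability tending to one, the alarm condition fails at all grid times up to $t_\lambda$ and holds at all grid times in $[t_\lambda+h,T+h]$. After an alarm, $\hat\lambda=\lambda+o_P(1)$ and the squared error is $m_\lambda(t')+o_P(1)$. There are two cases on this event.

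- If no alarm occurs by $\sigma+h$, then $\sigma<t_\lambda$ and $\Gamma\le\Psi_\lambda+h$.
- If an alarm occurs by $\sigma+h$, the first one comes before $t_\lambda+2h$. Since $m_\lambda$ is nonincreasing, the choice of $H$ gives $\Gamma\le K(\lambda)+4h+o_P(1)$. If $\sigma\ge t_\lambda$, then $K(\lambda)=\Psi_\lambda$. If $\sigma<t_\lambda$, then $t_\lambda<\sigma+h$, so $K(\lambda)\le p_1t_\lambda+c_\delta(\lambda)\le\Psi_\lambda+h$.

Thus $\Gamma\le\Psi_\lambda+5h+o_P(1)$. All costs are bounded, so (C.2) and Step 1 show that the objective of this policy is at most

$$\int K\,\mathrm d\nu+u_h+6h+o(1).$$

Letting $h\to0$ in Steps 4 and 5 and using Step 2 proves the theorem. ∎

## Appendix D. Proof of Theorem 6.1

We use the classical first-passage formula. Let $W$ be a standard Brownian motion, $0<A<1$, and $\vartheta=\inf\{r:W_r+\mu r=\log A\}$. Then, for $\zeta>0$,

$$\mathbf E\,e^{-\zeta\vartheta}=A^{\mu+\sqrt{\mu^2+2\zeta}}.\tag{D.1}$$

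**The saving.** In the time scale $r=s(\lambda^2t)$, we have $L_t=e^{W_r-r/2}$ and $y_t=e^{-2r/b}$. The Lagrangian form of $G$ is then the perpetual put problem of McKean (1965). The following argument is a constrained version of the martingale factorization of Beibel and Lerche (1997).

Let $\gamma=4/b$, so that $\xi=\gamma/(1+\gamma)$. The process $y_t^{1+\gamma}L_t^{-\gamma}=e^{-\gamma W_r-\gamma^2r/2}$ is a positive martingale on $[0,T)$. For every $\sigma\le T$, Hölder's inequality and optional stopping give

$$
\mathbf E[y_\sigma]\le\mathbf E\bigl[y_\sigma^{1+\gamma}L_\sigma^{-\gamma};\,\sigma<T\bigr]^{1-\xi}\,\mathbf E[L_\sigma]^{\xi}\le\mathbf E[L_\sigma]^\xi .
$$

Thus $G(\kappa_1)\le\kappa_1^\xi$.

Now let $A=\kappa_1^{1-\xi}$, and let $\sigma$ be the first $t<T$ with $L_t\le Ay_t$, or $T$ if there is none. Then $L_\sigma=Ay_\sigma$. Apply (D.1) with $\mu=2/b-1/2$, first for $\zeta=2/b$ and then for $\zeta=4/b$. This gives

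$$
\mathbf E[y_\sigma]=A^\gamma=\kappa_1^\xi,\qquad \mathbf E[L_\sigma]=\kappa_1,\qquad 
\mathbf E[y_\sigma L_\sigma]=A^{1+\mu+\sqrt{\mu^2+8/b}}=\kappa_1^{\xi'}.
\tag{D.2}
$$

Hence $G(\kappa_1)=\kappa_1^\xi$, and Lemma 5.1 gives the first bound in (6.1).

**The bound under $\mathrm H_1$.** The condition on $\kappa_2$ means $q\ge1/2$. Parametrize $t\ge T$ by $z=q_\lambda(t)\in[0,1)$, so that $t/T=(1+\lambda)/(1-z)-\lambda$. The value $z=q$ corresponds to $t=xT$. With

$$c=\frac{T(1+\lambda)}{2\lambda^2q(1-q)^2},$$

a direct calculation gives

$$
\bigl[t+c\,m_\lambda(t)\bigr]-\bigl[xT+c\,m_\lambda(xT)\bigr]
=T(1+\lambda)\,\frac{(z-q)^2(z+2q-1)}{2q(1-q)^2(1-z)}\ge0 .
$$

Therefore $\bar K_c(\lambda)=xT+c\kappa_2/(1-\kappa_1)$. Inserting this into Lemma 5.1 gives the second bound in (6.1).

**The explicit policy.** Let $(y^d,L^d)$ be the values of $1-n/n_\star$ and $L_n^d(\lambda)$ when step 1 stops, and $(0,0)$ if it does not. Then $0\le L^d\le Ay^d\le1$.

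Apply Lemma 3.2 on $[0,(1-\eta)T]$. Brownian motion crosses a level immediately after reaching it, so the first-passage functional is almost surely continuous at the limit process. Passages after $(1-\eta)T$ give values of at most $\eta$. Letting $\eta\to0$ shows that $(y^d,L^d)\Rightarrow(y_\sigma,L_\sigma)$. By (D.2),

$$
\mathbf E_0[y^d]\to\kappa_1^\xi,\qquad 
P_1(\text{step 1 stops})=\mathbf E_0[L^d]\to\kappa_1,\qquad 
\mathbf E_1[y^d]=\mathbf E_0[y^dL^d]\to\kappa_1^{\xi'}.
$$

For fixed $\varepsilon\in(0,1)$, step 2 errs with vanishing probability by (F1) and (F2). The squared error in step 3 tends to $\lambda^2(1-q^2)$. Hence $(\alpha_0,\alpha_1,\beta)\to(0,\kappa_1,\kappa_2)$, and (6.2) holds up to an error of at most $\varepsilon$. A diagonal choice of $\varepsilon_d$ completes the proof. ∎

For Remark 6.1, the process $W_r-r/2$ reaches $\log\kappa_1$ almost surely, so the miss probability is $\kappa_1$. Formula (D.1) with $\mu=-1/2$ and $\zeta=2/b$ gives the saving $\kappa_1^{-1/2+\sqrt{1/4+4/b}}$. The passage to finite $d$ again follows from Lemma 3.2.

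## Appendix E. Proof of Theorem 6.2

Constants $k_1,k_2,\dots$ are positive and depend only on $\nu$, $a$ and $b$. Put

$$\mu=\frac{2(1-a)}b-\frac12,\qquad\gamma=\mu+\sqrt{\mu^2+\frac4b}.$$

Then $\frac b4\gamma(1+\gamma)=1+(1-a)\gamma$. It follows that $\gamma/(1+\gamma)$ solves (6.3). That equation has exactly one solution in $(0,1)$, so $\xi=\gamma/(1+\gamma)$.

**Lower bound on $G$.** Let $0<A<1$. Let $\sigma$ be the first $t<T$ with $L_t(\lambda_0)\le Ay_t^{1-a}$, or $T$ if there is none. In the time scale $r=s(\lambda_0^2t)$, the process $\log(y_t^{a-1}L_t(\lambda_0))$ equals $W_r+\mu r$. By (D.1), $\mathbf E[y_\sigma]=A^\gamma$.

Fix $\lambda\ge\lambda_0$ and $t<t_\lambda$. Reweighting by $L_t(\lambda)$ shifts the Gaussian process $(Z_{t'}(\lambda_0))_{t'\le t}$ by the function $s(\lambda\lambda_0t')$. This shift increases with $\lambda$, and an upward shift can only remove paths from the event $\{\sigma\le t\}$. Hence

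$$\mathbf E[L_t(\lambda);\,\sigma\le t]\le\mathbf E[L_t(\lambda_0);\,\sigma\le t].$$

Optional stopping and $t\uparrow t_\lambda$ give $\mathbf E[L_\sigma(\lambda)]\le\mathbf E[L_\sigma(\lambda_0);\,\sigma<t_\lambda]$. The assumption on $\nu$ implies $\nu\{\lambda:t<t_\lambda\}\le k_1y_t^a$ for all $t<T$. Therefore

$$\mathbf E[\bar L_\sigma]\le k_1\mathbf E[L_\sigma(\lambda_0)y_\sigma^a;\,\sigma<T]=k_1A\,\mathbf E[y_\sigma]=k_1A^{1+\gamma}.$$

For small $\kappa_1$, the choice $A=(\kappa_1/k_1)^{1-\xi}$ gives $G(\kappa_1)\ge(\kappa_1/k_1)^\xi$.

**Upper bound on $G$.** For every $c>0$,

$$G(\kappa_1)\le c\kappa_1+F(c),\qquad F(c)=\mathbf E\sup_{t\le T}(y_t-c\bar L_t)_+ .$$

We show that $F(c)=O(c^{-\gamma})$ as $c\to\infty$. For $j\ge0$, define

$$
\mathcal T_j=\{t:2^{-j-1}\le y_t\le2^{-j}\},\qquad 
I_j=\{\lambda\ge\lambda_0:\lambda^2\le\lambda_0^2(1+2^{-j-2})\},\qquad 
r_j=\tfrac b2\,j\log2 .
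$$

Then $\nu(I_j)\ge2^{-aj}/k_2$. For $t\in\mathcal T_j$ and $\lambda,\lambda'\in I_j$, we have $2^{-j-2}\le1-\lambda\lambda't\le2^{-j}$, and hence $s(\lambda\lambda't)\le r_{j+2}$.

Let $\bar Z^j_t$ be the $\nu$-average of $Z_t(\lambda)$ over $I_j$. Up to the end of $\mathcal T_j$, it is a continuous centered Gaussian process with independent increments and variance at most $r_{j+2}$. By Jensen's inequality,

$$\log\bar L_t\ge\log\nu(I_j)+\bar Z_t^j-r_{j+2}/2,\qquad t\in\mathcal T_j .$$

Let $E_j$ be the event that $y_t>c\bar L_t$ for some $t\in\mathcal T_j$. Since $(1-a)j\log2-r_j/2=\mu r_j$, this event forces

$$\min_{t\in\mathcal T_j}\bar Z_t^j\le-\log c-\mu r_j+k_3 .$$

The reflection principle now gives, for every $r\in[r_{j+2},r_{j+3}]$,

$$P(E_j)\le2P(W_r+\mu r\le k_4-\log c).$$

This bound also holds when the level $-\log c-\mu r_j+k_3$ is nonnegative, because the right-hand side is then at least one.

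Let $c>e^{k_4}$, and let $\vartheta$ be the first time at which $W_r+\mu r$ reaches $k_4-\log c$. The last probability is at most $P(\vartheta\le r)$. Moreover, $2^{-j}\le8e^{-2r/b}$ on $[r_{j+2},r_{j+3}]$. Averaging over these intervals, summing over $j$ and using (D.1) gives

$$
F(c)\le\sum_{j\ge0}2^{-j}P(E_j)\le k_5\int_0^\infty e^{-2r/b}P(\vartheta\le r)\,\mathrm dr
=\frac{k_5b}2\,\mathbf E\,e^{-2\vartheta/b}=k_6\,c^{-\gamma}.
$$

The choice $c=\kappa_1^{\xi-1}$ yields $G(\kappa_1)\le(1+k_6)\kappa_1^\xi$ for small $\kappa_1$. The statement about $N^0$ follows from Theorem 5.2, because $\xi<1$. ∎
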